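# A Short Proof of Privacy for Multiparty Reach and Frequency Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that several publishers wish to count their distinct users, and how often those users appear, without pooling their data. Ghazi et al. (PoPETs 2022) designed a protocol for this task. Their main privacy theorem says that the view of an honest-but-curious coalition of all but $T$ computing nodes is computationally differentially private. We give a short and complete proof with the same noise and slightly better privacy parameters, assuming Decisional Diffie–Hellman and modelling the hash of identifiers as a random oracle. The view is reduced to one vector of counts, and one translation of the noise cancels the effect of a user on that vector. If the coalition contains the aggregator, we require workers to blind and re-randomize ciphertexts in the last two phases. The original security argument presumes this behavior, but the printed pseudocode omits it, and we show that the theorem is false without it.

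**Keywords:** reach, frequency histogram, differential privacy, multiparty computation, randomness alignment

## 1 Introduction

An advertiser who buys impressions from several publishers wants to know the *reach* of a campaign, which is the number of distinct users who saw it. It also wants the *frequency histogram*, which records how many of them saw it once, twice, and so on. In the protocol of Ghazi et al. [6], each publisher encrypts a sketch of its audience. The sketches are then combined by $w$ workers and one aggregator, collectively called *nodes*. Five kinds of dummy data, denoted $\lambda,\upsilon,\kappa,\eta,\chi$, mask what the nodes learn along the way.

The central guarantee [6, Theorem 4] concerns the view of all but $T$ nodes. It says that this view satisfies computational differential privacy (DP) with parameters
$$(\epsilon_\lambda+\epsilon_\upsilon+\epsilon_\kappa+\epsilon_\eta+\epsilon_\chi,\ \ \delta_\lambda+\delta_\upsilon+\delta_\kappa+\delta_\eta+\delta_\chi).$$
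The published proof starts from a security theorem whose proof is sketched. It then uses two lemmas that list the outputs of a coalition, whose proofs are deferred to a full version. Each list receives its own sensitivity analysis.

We prove the guarantee from first principles, for every number of publishers and workers and every $T\ge1$. As in [6], the nodes are honest but curious, the Decisional Diffie–Hellman (DDH) assumption holds, and hashing is treated as random. No result of [6] is used.

One qualification is unavoidable. The simulator in [6, Appendix D] has an honest worker output new encryptions of zeros and of random elements. Algorithms 8 and 9 of [6], however, tell the worker only to decrypt partially. We write out the missing step as $(\star)$ in Section 3. It changes neither the noise, the communication, nor the outputs. It is not needed when the aggregator is honest. When the aggregator is corrupt, the theorem fails without it (Proposition 3).

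### 1.1 Technical Overview

The proof has two steps.

First, consider the *last* honest node on the ring around which messages travel. Every honest party's input and noise is encrypted under a key that includes this node's share. What the node passes on reveals only which identifiers are equal and which flags are zero, in shuffled order. The view is therefore governed by a vector $L(\mathbf X,N)$ of counts, which depends on the dataset $\mathbf X$ and the honest noise $N$.

Second, a user affects only one register, and the change can be offset by adding and deleting a few dummies. That is, neighboring datasets satisfy
$$L(\mathbf X,N)=L(\mathbf X',N+v)$$
for a short vector $v$ that does not depend on $N$. Since $N+v$ and $N$ have nearly the same distribution, privacy follows. One vector $v$ serves all coalitions, and we never separate the noise terms or bound the sensitivity of derived statistics.

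### 1.2 Related Work and Alternatives

**The Original Proof.** The closest work is [6], which builds on [10]. Its proof is the only earlier one we know of, and we have not seen the full version to which it refers. We keep its plan of simulating first and analyzing the leakage afterwards. Our $L$ is a linear recoding of the list in its Lemma 2, and our Lemma 1 is essentially its Lemma 1. Our translation replaces its Facts 1–3 and the two analyses in its Appendices A.3 and A.4. A single hybrid argument replaces the uses of its Theorem 3 and Lemmas 2 and 3.

**Randomness Alignment.** Proving DP by changing the noise so that the output stays fixed is an established technique; see Zhang and Kifer [13] and Ding et al. [3].

**Distributed Noise.** The discrete Laplace mechanism is due to Ghosh et al. [7]. Its division into Polya shares appears in [1, 8].

**Blinding and Leakage.** Multiplying a ciphertext by a secret scalar, so that it reveals only whether the plaintext is zero, is the plaintext equality test of Jakobsson and Juels [9]. Fenske et al. [5] use it, together with shuffling, for private set cardinality. Step $(\star)$ is this standard device. Bell et al. [2] also analyze a histogram protocol through its DP leakage.

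### 1.3 Organization

Section 2 fixes the model and Section 3 describes the protocol. Sections 4 and 5 state the security and privacy results, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$, and let $e_i$ denote a unit vector. A dataset gives each of $p$ publishers a multiset of users. Two datasets are *neighboring* if one arises from the other by adding one user, with any numbers of impressions at any of the publishers.

We work in an additive group of prime order $q$ with generator $G$. The security parameter is $n=\lceil\log q\rceil$. All sizes, including that of the dataset, are polynomial in $n$, and the privacy parameters are fixed positive numbers. Identifiers are mapped to the group by a random oracle $H$. A *distinguisher* is a polynomial-size circuit that may query $H$, and $\approx$ denotes indistinguishability by such circuits. The DDH assumption says that $(yG,P,yP)\approx(yG,P,Q)$ for uniform $y,P,Q$.

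**Definition 1** (Computational DP [11]). *An algorithm $\mathsf{Alg}$ is $(\epsilon,\delta)$-computational DP if, for every distinguisher $\mathsf{Dist}$ and all neighboring $\mathbf X,\mathbf X'$,*
$$\Pr[\mathsf{Dist}(\mathsf{Alg}(\mathbf X))=1]\le e^{\epsilon}\Pr[\mathsf{Dist}(\mathsf{Alg}(\mathbf X'))=1]+\delta+\mathrm{negl}(n).$$

The workers are nodes $1,\dots,w$ and the aggregator is node $w+1$. We fix $T\ge1$ *honest* nodes, and the others form the *coalition*. The publishers are also honest. We let $\mathsf{View}(\mathbf X)$ consist of the coalition's coins and *all* messages sent by any party. It contains the view considered in [6], as well as that of any smaller coalition.

## 3 MPC Protocol

We restate the protocol of [6, Algorithms 3–9]. Where the pseudocode is silent, we adopt the following readings. All identifiers pass through $H$. Constants enter homomorphic expressions as new encryptions. Dummy counts are encrypted under the full public key.

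### 3.1 Basic Primitives

**Sketches.** A public hash, separate from $H$, assigns each user one register and a fingerprint. The fingerprint differs from two reserved keys, $\mathtt{des}$ ("destroyed") and $\mathtt{bh}$ ("blinded histogram"). At each publisher, a non-empty register holds a *count* of impressions and a *key*. The key is the common fingerprint of the register's users if there is one, and $\mathtt{des}$ otherwise. Our proof works for every such assignment.

**Encryption.** Node $j$ holds a uniform share $x_j\in\mathbb Z_q$ and publishes $x_jG$. Put $y_j=x_j+\dots+x_{w+1}$. A *level-$j$ encryption* of a point $M$ is $(U,M+y_jU)$, where $U=rG$ for a uniform $r$. A number $c$ is encoded as the point $cG$. Node $j$ *peels* a ciphertext by the map $(U,V)\mapsto(U,V-x_jU)$, which raises its level by one. Peeling by the aggregator completes the decryption. To *refresh* a ciphertext is to add a new encryption of $0$ of the same level.

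**Noise.** The distribution $\mathrm{Polya}(r,\theta)$ on $\mathbb Z_{\ge0}$ has generating function $((1-\theta)/(1-\theta z))^r$. Let
$$\theta=e^{-\epsilon/\Lambda},\qquad \mu=\left\lceil\frac{\Lambda}{\epsilon}\ln\frac{2t\Lambda(1+e^{\epsilon})}{\delta}\right\rceil .$$
A sample of $\mathrm{Noise}(\epsilon,\delta,\Lambda,t)$ is $\mu+Y-Y'$, where $Y,Y'$ are independent $\mathrm{Polya}(1/t,\theta)$ variables conditioned to be at most $\mu$. All the draws in Table 1 are independent, and kind $*$ uses the parameters $(\epsilon_*,\delta_*)$.

| Noise | Drawn by | $\Lambda$ | $t$ |
|---|---|---|---|
| $\lambda_i$ | publisher $i$ | $p$ | $1$ |
| $\chi$ | each node | $p$ | $T$ |
| $\upsilon$ | each node | $1$ | $T$ |
| $\kappa_k$, for $k\in[p]$ | each node | $2$ | $T$ |
| $\eta_\tau$, for $\tau\in[f_{\max}]\cup\{\mathtt{mix}\}$ | each node | $2$ | $T$ |

**Table 1.** The noise. Our $\eta_{\mathtt{mix}}$ is called $\hat\eta$ in [6], and $f_{\max}$ is the largest frequency reported.

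### 3.2 Protocol Description

A *record* is a triple $(H(\mathit{id}),\text{count},\text{key})$, encrypted entrywise at level 1. The public constants $B$ and $D$ are large enough to accommodate any noise values.

***Creation* Phase.** Publisher $i$ makes a record for each of its $a_i$ non-empty registers, using the register's index as identifier. It adds $\lambda_i$ dummy records with identifier $\mathtt{pub}$, shuffles, and sends the list to a random worker.

***Setup* Phase.** Each worker adds exactly $B$ dummy records to what it received, shuffles, and sends the result to the aggregator. The aggregator merges the lists, adds its own $B$ dummies, and shuffles. A node's dummies are:

- $\upsilon$ records, each with a new random identifier and key $\mathtt{des}$;
- for each $k\in[p]$, $\kappa_k$ groups of $k$ records, each group with a new random identifier and key $\mathtt{bh}$;
- $\chi$ records with identifier $\mathtt{pub}$;
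- records with identifier $\mathtt{pad}$, up to the total of $B$.

All records with identifier $\mathtt{pub}$ or $\mathtt{pad}$ have independent uniform keys, and their counts are zero or uniform.

***Aggregation* Phase.** The list visits workers $1,\dots,w$ and returns to the aggregator. Worker $j$ peels each identifier ciphertext and multiplies both components by one secret uniform scalar $s_j\neq0$. It also refreshes the counts and keys, and shuffles.

The aggregator peels to obtain $s_1\cdots s_wH(\mathit{id})$ for each record, and groups equal values into *classes*. From a class with counts $c_t$ and keys $K_t$, it homomorphically computes a *tuple* of four refreshed level-1 ciphertexts:
$$\begin{aligned}
\mathit{flag}_1&=\textstyle\sum_t\rho_t(K_t-K_1), & \mathit{count}&=\textstyle\sum_tc_t+\rho\,\mathit{flag}_1,\\
\mathit{flag}_2&=\rho'(K_1-\mathtt{des}+\mathit{flag}_1), & \mathit{flag}_3&=\rho''(K_1-\mathtt{bh}+\mathit{flag}_1).
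\end{aligned}$$
Here and below, each $\rho$ is a new uniform scalar. Table 2 assigns a *type* to each tuple. Types in $[f_{\max}]$ are called *active*.

| Type | Flags | Keys in the class |
|---|---|---|
| $b\in[f_{\max}]$ | $(0,*,*)$ | all equal and not reserved |
| $\mathtt{des}$ | $(0,0,*)$ | all equal to $\mathtt{des}$ |
| $\mathtt{bh}$ | $(0,*,0)$ | all equal to $\mathtt{bh}$ |
| $\mathtt{mix}$ | $(*,*,*)$ | not all equal |

**Table 2.** Types, with $*$ denoting a nonzero value. An active type $b$ equals the count if the count lies in $[f_{\max}-1]$, and equals $f_{\max}$ otherwise.

We assign the $\mathtt{pub}$ and $\mathtt{pad}$ classes, when non-empty, the type $f_{\max}$ if they have one record and $\mathtt{mix}$ if they have more.

***ReachEstimation* Phase.** The aggregator adds exactly $D$ dummy tuples and shuffles. There are $\eta_\tau$ dummies of each type $\tau\in[f_{\max}]\cup\{\mathtt{mix}\}$, and the rest have type $\mathtt{des}$. A dummy of type $b$ has count $b$, and the starred flags of dummies are uniform.

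Each worker in turn peels all flags, adds its own $D$ dummies in the same way, and shuffles. Its dummy flags are encrypted at the same level as the flags it has just peeled. Finally, the aggregator decrypts the flags.

***FreqEstimation* Phase.** For each active tuple and each $b\in[f_{\max}-1]$, the aggregator computes a refreshed level-1 *entry* $\rho\,(\mathit{count}-b)$. The workers peel the entries in turn, and the aggregator decrypts them.

The additional step is the following.

> $(\star)$ After peeling a flag or an entry, a worker multiplies it by a new uniform nonzero scalar and refreshes it. In the *ReachEstimation* phase, the worker also refreshes the counts.

Except with negligible probability, each class is the set of all records with one identifier, and the flags and entries of a tuple vanish exactly as its type prescribes. Indeed, a failure requires two random values to collide, or a uniform value to hit one of polynomially many bad values. We ignore this event below.

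## 4 Security Property

For a dataset $\mathbf X$, let $h_k$ be the number of registers that are non-empty at exactly $k$ publishers, for $k\in[p]$. For $\tau\in[f_{\max}]\cup\{\mathtt{mix}\}$, let $F_\tau$ be the number of registers whose class has type $\tau$.

From now on, $\chi,\upsilon,\kappa,\eta$ denote the *totals over the $T$ honest nodes*. Put $N=(\lambda,\chi,\upsilon,\kappa,\eta)$ and
$$L(\mathbf X,N)=\Big(a+\lambda,\quad \chi+\sum_i\lambda_i,\quad h+\kappa+\upsilon e_1,\quad \sum_k\kappa_k,\quad F+\eta\Big).\tag{1}$$
If we leave aside the coalition's dummies and the $\mathtt{pub}$ and $\mathtt{pad}$ classes, the last three components count the classes of each size, the tuples of type $\mathtt{bh}$, and the tuples of each active or mixed type. The first two count the records sent by each publisher and the honest $\mathtt{pub}$ records.

**Theorem 1.** *Assume DDH and model $H$ as a random oracle. Suppose that the workers perform $(\star)$ or that the aggregator is honest. Then there is a randomized map $\mathsf{Sim}$, not depending on $\mathbf X$, such that $\mathsf{View}(\mathbf X)\approx\mathsf{Sim}(L(\mathbf X,N))$.*

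The proof is in Appendix B.

## 5 Privacy Guarantee

**Theorem 2.** *Under the hypotheses of Theorem 1, the view of any set of all but $T$ nodes is $(\epsilon,\delta)$-computational DP, where*
$$\epsilon=\epsilon_\lambda+\epsilon_\chi+\epsilon_\kappa+\max\{\epsilon_\upsilon+\epsilon_\eta/2,\ \epsilon_\eta\},\qquad \delta=\delta_\lambda+\delta_\upsilon+\delta_\kappa+\delta_\eta+\delta_\chi .$$
*In particular, this holds with $\epsilon=\epsilon_\lambda+\epsilon_\upsilon+\epsilon_\kappa+\epsilon_\eta+\epsilon_\chi$.*

The proof is in Appendix A.

**Example.** The parameters suggested in [6] are $\epsilon_\upsilon=\epsilon_\eta=0.35\ln3$ and $\epsilon_\lambda=\epsilon_\chi=\epsilon_\kappa=0.1\ln 3$, which sum to $\ln3$. For the same noise, Theorem 2 gives $\epsilon=0.825\ln3$.

**The Need for $(\star)$.** The next statement, proved in Appendix C, shows that this hypothesis cannot be dropped.

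**Proposition 3.** *Suppose that $f_{\max}\ge2$ and that some two users are assigned different registers. If $(\star)$ is omitted, the aggregator's own coins and received messages are not $(\epsilon,\delta)$-computational DP for any $\epsilon$ and any $\delta<1$.*

## 6 Conclusions & Future Work

With the workers' blinding made explicit, the privacy of the protocol follows from one hybrid argument and one translation of the noise. We have not revisited the accuracy theorems of [6], or the smaller budget that its Theorem 9 gives for an honest aggregator. Our argument does not cover parties who deviate from the protocol, and it would be interesting to know whether it extends to a version with proofs of correct shuffling and noise generation.

## A Privacy Proof

### A.1 Privacy Primitives

For discrete distributions $P,Q$, or random variables with these laws, write $P\preceq_{\epsilon,\delta}Q$ if $P(S)\le e^\epsilon Q(S)+\delta$ for all sets $S$. Equivalently, the measure $\min(P,e^\epsilon Q)$ has total mass at least $1-\delta$. This has two standard consequences (cf. [4]).

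- For every function $\varphi$ with values in $[0,1]$, we have $\mathbb E_P\varphi\le e^\epsilon\,\mathbb E_Q\varphi+\delta$.
- The parameters add under independent products. Indeed, $\prod_i\min(P_i,e^{\epsilon_i}Q_i)$ lies below both $\prod_iP_i$ and $e^{\sum\epsilon_i}\prod_iQ_i$, and its mass is at least $1-\sum_i\delta_i$.

**Lemma 1.** *Let $R$ have independent coordinates, each a sum of $t$ independent samples of $\mathrm{Noise}(\epsilon,\delta,\Lambda,t)$. Let $v$ be an integer vector with $\|v\|_1\le\Lambda$, and put $\epsilon'=\epsilon\|v\|_1/\Lambda$. Then $R+v\preceq_{\epsilon',\delta}R$.*

*Proof.* By independence we may discard the coordinates where $v$ vanishes, leaving at most $\Lambda$. Define $Z$ like $R$, but without conditioning the Polya variables.

Multiplying generating functions shows that a sum of $t$ independent $\mathrm{Polya}(1/t,\theta)$ variables is geometric, with mass $(1-\theta)\theta^x$ at $x$. Each coordinate of $Z$ therefore has mass proportional to $\theta^{|z-t\mu|}$ at $z$. Hence $Z+v\preceq_{\epsilon',0}Z$.

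Each of the at most $2t\Lambda$ Polya variables is bounded by such a geometric sum, so it exceeds $\mu$ with probability at most $\theta^\mu$. Conditioning thus changes the law of $Z$ by at most $\beta=2t\Lambda\theta^\mu\le\delta/(1+e^\epsilon)$ in total variation. For every $S$,
$$\Pr[R+v\in S]\le e^{\epsilon'}\Pr[Z\in S]+\beta\le e^{\epsilon'}\Pr[R\in S]+(1+e^\epsilon)\beta.\qquad\square$$

### A.2 Trading a User for Dummies

*Proof of Theorem 2.* Let $\mathbf X'$ be $\mathbf X$ with one user added. Only that user's register changes. Say it is non-empty at $k\ge0$ publishers before the addition, and at $k'=k+|I|\ge1$ publishers afterwards, where $I\subseteq[p]$ is the set of publishers at which it becomes non-empty. Let its type change from $\tau$ to $\tau'$. We set $e_\tau=0$ when the register is empty or has type $\mathtt{des}$, and we set $e_0=0$. Then
$$a'=a+\mathbf 1_I,\qquad h'=h-e_k+e_{k'},\qquad F'=F-e_\tau+e_{\tau'}.$$

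Define $v$ by
$$\begin{gathered}
v_\lambda=-\mathbf 1_I,\qquad v_\chi=|I|,\qquad v_\eta=e_\tau-e_{\tau'},\\
(v_\kappa,v_\upsilon)=\begin{cases}(e_k-e_{k'},\ 0)&\text{if }k\ge1,\\ (e_1-e_{k'},\ -1)&\text{if }k=0.\end{cases}
\end{gathered}$$
Substituting into the five components of (1) gives, for every integer vector $N$,
$$L(\mathbf X',N+v)=L(\mathbf X,N).\tag{2}$$

The parts $v_\lambda,v_\chi,v_\upsilon,v_\kappa,v_\eta$ have $\ell_1$-norms at most $p,p,1,2,2$. These are exactly the values of $\Lambda$ in Table 1. Moreover, $v_\upsilon=0$ if $k\ge1$, and $\|v_\eta\|_1\le1$ if $k=0$. Applying Lemma 1 to the five independent parts of $N$ gives
$$N\pm v\preceq_{\epsilon,\delta}N$$
for the $\epsilon$ and $\delta$ of the theorem.

Fix a distinguisher and put $\varphi(z)=\Pr[\mathsf{Dist}(\mathsf{Sim}(z))=1]$. By (2),
$$\mathbb E\,\varphi(L(\mathbf X,N))=\mathbb E\,\varphi(L(\mathbf X',N+v))\le e^\epsilon\,\mathbb E\,\varphi(L(\mathbf X',N))+\delta .$$
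Using $-v$ gives the same bound with $\mathbf X$ and $\mathbf X'$ exchanged. By Theorem 1, the first and last expectations are within $\mathrm{negl}(n)$ of the acceptance probabilities on $\mathsf{View}(\mathbf X)$ and $\mathsf{View}(\mathbf X')$. $\square$

## B Security Proof

We use the usual many-sample form of DDH (see [12]).

**Lemma 2.** *Assume DDH. For uniform $y$ and polynomially many independent uniform points $P_t,Q_t$,*
$$\big(yG,(P_t,yP_t)_t\big)\approx\big(yG,(P_t,Q_t)_t\big).$$

*Proof.* Given a challenge $(yG,P,Q)$, output the pairs $(\alpha_tP+\beta_tG,\ \alpha_tQ+\beta_tyG)$ for uniform $\alpha_t,\beta_t$. If $Q=yP$, this is the left distribution. Otherwise the map from $(\alpha_t,\beta_t)$ to the pair is a bijection, and it is the right distribution. $\square$

*Proof of Theorem 1.* Let $\ell$ be the largest index of an honest node. We make three successive changes to the experiment. The experiment runs all the parties, so it can follow each record and tuple through the shuffles, and it knows their identifiers and types.

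**Hybrid 1: node $\ell$ stops decrypting.** If $\ell$ is the aggregator, it is simply told the classes and the types.

Suppose that $\ell$ is a worker, and put $\sigma=s_1\cdots s_{\ell-1}$. Consider a record whose identifier ciphertext was created with first component $U$. In the *Aggregation* phase, $\ell$ now outputs for this identifier
$$\sigma\cdot\big(s_\ell U,\ \ s_\ell H(\mathit{id})+y_{\ell+1}\,s_\ell U\big),\tag{3}$$
which is exactly what peeling and multiplying would produce. For each flag or entry, including its own dummy flags, it outputs a new level-$(\ell+1)$ encryption of $0$ or of a uniform nonzero point, as the type dictates. By $(\star)$, this changes the distribution only negligibly.

A corrupt aggregator's classes and active tuples are now determined by these outputs of $\ell$, so the next change does not disturb them.

**Hybrid 2: honest encryptions become random.** Replace every encryption that an honest party makes at a level $j\le\ell$ by an independent uniform pair of points. This includes the encryptions of $0$ used for refreshing.

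Such an encryption has the form $(U,\ M+(y_j-x_\ell)U+x_\ell U)$, where $y_j-x_\ell$ is a sum of other shares. The discrete logarithm of $U$ is used nowhere else. After Hybrid 1, the rest of the experiment needs only $x_\ell G$, and not $x_\ell$. So the change is indistinguishable, by Lemma 2 with $y=x_\ell$.

**Hybrid 3: blinded identifiers become random.** This step applies only if $\ell$ is a worker. In (3), replace $s_\ell H(\mathit{id})$ by an independent uniform point $Q_{\mathit{id}}$, one for each identifier in use. For each record made by an honest party, also replace $s_\ell U$ by an independent uniform point.

For a record made by the coalition, $U=rG$ with $r$ among the coalition's coins, so $s_\ell U=r(s_\ell G)$ can be computed from $s_\ell G$. The scalar $s_\ell$ has no other use. So the change is indistinguishable, by Lemma 2 with $y=s_\ell$. The points $P_t$ serve as the honest parties' points $U$ and as the values of $H$ on the identifiers in use.

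**What remains.** Fix $H$, all the shares $x_j$ and scalars $s_j$, and the coalition's coins. These are independent of $\mathbf X$ and of the honest noise. Publisher $i$ now sends $a_i+\lambda_i$ records made of uniform pairs. Each honest node adds $B$ such records, and each honest worker before $\ell$ adds $D$ such tuples. Apart from this, every node other than $\ell$ applies a fixed randomized procedure to the messages it receives.

We claim that the law of the remaining messages of $\ell$, given the messages before them, depends on the data and the honest noise only through the following.

- **(I)** Among records made by honest parties: the number with identifier $\mathtt{pub}$, the number with identifier $\mathtt{pad}$, and, for each $k$, the number of other identifiers that occur exactly $k$ times.
- **(II)** The multiset of types of the classes and of the dummy tuples added by the aggregator and the workers $j\le\ell$.

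If $\ell$ is the aggregator, its last two lists consist of uniform pairs, and (II) determines their lengths.

If $\ell$ is a worker, every count and key that it outputs in the last three phases is a uniform pair. Its *Aggregation* list is uniformly shuffled, and the points $Q_{\mathit{id}}$ are independent and uniform. Since honest and coalition records share no identifiers except $\mathtt{pub}$ and $\mathtt{pad}$, the law of this list depends only on (I). Its *ReachEstimation* list encodes a uniformly random ordering of (II). Its *FreqEstimation* list is generated from that ordering and the coalition's coins. This proves the claim.

Finally, $L$ determines (I) and (II). Its second and third components give all of (I) except the $\mathtt{pad}$ count. That count follows by subtraction, because honest parties make $\sum_i(a_i+\lambda_i)+TB$ records in all.

Together with the coalition's coins, (I) gives the number of classes and the sizes, and hence the types, of the $\mathtt{pub}$ and $\mathtt{pad}$ classes. Every honest node contributes its dummies to (II), by the choice of $\ell$. So the last two components of $L$, with the known contributions of the coalition and of those two classes, give the multiplicity of every type except $\mathtt{des}$. That multiplicity also follows by subtraction, because (II) has one element per class and $D$ per contributing node.

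The law of the view in the last hybrid, given $\mathbf X$ and all honest noise values, is therefore a function of $z=L(\mathbf X,N)$. Let $\mathsf{Sim}(z)$ sample from this law, and define $\mathsf{Sim}$ arbitrarily on values of $z$ that never occur. $\square$

## C Proof That Blinding Is Needed

*Proof of Proposition 3.* Let $\mathbf X$ consist of one user with any number of impressions greater than $f_{\max}+1$. Let $\mathbf X'$ add a user with exactly $f_{\max}+1$ impressions, in a different register.

Without $(\star)$, the entry for $b=1$ of an active tuple decrypts to $\rho(\mathit{count}-1)G$. The aggregator chose $\rho$ itself, and the entries return in their original order. It can therefore test whether some active tuple has count $f_{\max}+1$, by comparing this point with $\rho f_{\max}G$.

An active tuple that does not come from a register has a count that is at most $f_{\max}$ or is uniform. So the test succeeds with probability $1-\mathrm{negl}(n)$ on $\mathbf X'$ and with probability $\mathrm{negl}(n)$ on $\mathbf X$. This violates Definition 1 for every $\epsilon$ and every $\delta<1$. $\square$

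This attack survives if the workers refresh but do not multiply. Refreshing the counts is needed as well. If the counts are not refreshed, the aggregator recognizes the tuples it built from classes by their unchanged count ciphertexts, and discards all the dummy tuples. Checking for a remaining tuple of type $1$ then distinguishes $\mathbf X$ from the neighbor that adds a user with one impression in a different register.
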